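\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, enumerate, bm}
\usepackage{fullpage}

\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vct}[1]{\bm{#1}}
\newcommand{\scalprod}[1]{\langle #1 \rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Robust one-bit norm estimation:\\ the costs of sparsity and accuracy multiply}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the norm of an $s$-sparse vector $\vct{x}\in\R^n$ is to be estimated from $m$ bits $\sign(\scalprod{\vct{a}_i,\vct{x}}+b_i)$. We ask for relative error $\delta$, uniformly over the sparse vectors in an annulus, when a fraction of order $\delta$ of the bits may be flipped. We prove that this requires $m\geq \delta^{-1+o(1)}s\log(en/s)$ for \emph{every} choice of the vectors $\vct{a}_i$, the shifts $b_i$ and the estimator, provided $s$ exceeds a suitable power of $\log(1/\delta)$. Earlier lower bounds for arbitrary measurements gave the sum $s\log(n/s)+s/\delta$ in place of the product, and they concerned recovery of the whole vector. A design with a constant shift and $O(\delta^{-1}s\log(en/s))$ measurements recovers the whole vector under the same corruption. Thus our bound is sharp up to the factor $\delta^{o(1)}$, and the norm alone costs essentially as much as the signal.
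\end{abstract}

\section{Introduction}
In one-bit compressive sensing \cite{BB08}, a sparse vector $\vct{x}\in\R^n$ is observed through the signs of linear forms, so its magnitude is lost. Knudson, Saab and Ward \cite{KSW} showed that the magnitude can be recovered from the shifted measurements
\begin{equation}\label{model}
y_i(\vct{x})=\sign(\scalprod{\vct{a}_i,\vct{x}}+b_i),\qquad i=1,\dots,m.
\end{equation}
To estimate the norms of all $s$-sparse vectors to accuracy $\delta$, they use about $\delta^{-2}s\log(n/s)$ bits. The factor $s\log(n/s)$ is the cost of describing a support, yet the output is a single number. One might therefore hope that well-chosen measurements avoid this factor, or at least pay it only once, independently of $\delta$. We show that neither is possible for a scheme that tolerates bit errors.

\subsection{Model and Objectives}
The vectors $\vct{a}_i\in\R^n$ and shifts $b_i\in\R$ in \eqref{model} are arbitrary, but fixed before $\vct{x}$ is measured. The signals lie in
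\[
\cS=\{\vct{x}\in\R^n:\ \|\vct{x}\|_0\le s,\ \ R/2\le\|\vct{x}\|_2\le R\}.
\]
Let $d_H$ be the Hamming distance. We call $\Lambda:\{\pm1\}^m\to\R$ a \emph{$(\delta,\theta)$-robust norm estimator} if
\[
\big|\Lambda(\vct{y})-\|\vct{x}\|_2\big|\le\delta R\qquad\text{whenever }\vct{x}\in\cS\text{ and } d_H(\vct{y},\vct{y}(\vct{x}))\le\theta\delta m .
\]
Here $\theta>0$ is a constant, as small as one likes. The scale $\delta m$ is the natural one. Along a ray each bit changes at most once, so $C\delta m$ flips can always cause an error $\delta R$, and we ask the estimator to be optimal in this respect up to a constant. Our objective is to find the least $m$ for which such an estimator can exist.

\subsection{Prior Work}
{\bf Upper bounds.} For the annulus above, the uniform guarantee of Knudson, Saab and Ward reads as follows.
\begin{theorem}[Theorem 11 of \cite{KSW}]\label{thm:ksw}
Take independent standard Gaussian vectors $\vct{a}_i$ and $b_i=-3R/10$. If $0<\delta\le1$ and $m\ge C\delta^{-2}s\log(2n/(s\delta))$, then with probability at least $1-14e^{-c\delta^2m}$ an explicit function of the proportion of negative bits is within $\delta R$ of $\|\vct{x}\|_2$ for all $\vct{x}\in\cS$.
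\end{theorem}
\noindent That function is smooth in the relevant range, so its error remains of order $\delta R$ after $\delta m$ flips. Decoders that use the individual bits do better. With or without shifts, $\delta^{-1}s\log(en/s)$ random measurements suffice up to further logarithms, and adversarial flips add an error nearly proportional to their frequency \cite{JLBB,DM,MM,CY}.

{\bf Lower bounds.} For arbitrary measurements, Jacques, Laska, Boufounos and Baraniuk \cite{JLBB} bounded the reconstruction error by counting the cells into which hyperplanes divide a subspace. Acharya, Bhattacharyya and Kamath \cite{ABK} sharpened this to
\begin{equation}\label{additive}
m\gtrsim s\log(n/s)+s/\delta ,
\end{equation}
and cell counting also applies with shifts \cite[Theorem 1]{CY}. We know of no stronger bound for uniform estimation of sparse vectors in the Euclidean norm from arbitrary measurements, with or without flips at the above level. Chen, Mazumdar and Yuan \cite{CMY} recently proved nearly sharp bounds for approximately sparse signals, but they assume sub-Gaussian measurements and do not determine the logarithmic factors.

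\subsection{Contributions of this paper}
\begin{itemize}
\item {\bf \emph{A lower bound for all measurements.}} Theorem \ref{thm:lower} shows that a robust norm estimator requires $m\ge\delta^{-1+\gamma}s\log(en/s)$, for every $\gamma>0$ and all small $\delta$. When $\delta$ is a small constant and $n/s\to\infty$, this exceeds \eqref{additive} by a factor of nearly $1/\delta$.
\item {\bf \emph{A matching design.}} Theorem \ref{thm:upper} attains $C\delta^{-1}s\log(en/s)$ with a constant shift. It is a simple consequence of standard facts, included to show that the lower bound is sharp.
\end{itemize}
So, among robust schemes, the exponent $2$ in Theorem \ref{thm:ksw} can be lowered to $1$ and no further, and the factor $s\log(en/s)$ must stay. Our proof needs $\theta>0$; it does not settle the case without flips.

\subsection{Related work}
For one fixed signal the two costs do separate: one can first locate the support and then estimate the coefficients \cite{Nakos}. Two-stage schemes for uniform recovery are studied in \cite{ABK,FGM}, and adaptive shifts give exponentially small errors \cite{BFNPW}.

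For dense random matrices, lower bounds come from adding to a signal a small vector that avoids the few nearby hyperplanes \cite{CMY}. This fails for general matrices, because sparse rows with tiny shifts detect the new coordinates. We instead fix a direction $\vct{h}$ and search, scale by scale, for a sparse point at which the line in direction $\vct{h}$ meets few hyperplanes. The use of an extremal choice to move away from many hyperplanes at once is inspired by Bang's solution of the plank problem \cite{Bang}. We also use approximate minimizers in the spirit of Ekeland \cite{Ekeland}, the energy increment argument of weak regularity lemmas \cite{FK}, and Maurey's empirical method \cite{Pisier}.

\section{Preliminaries}
The letters $C,c,C_1$ denote absolute constants, and $g$, with or without subscripts, denotes a standard normal variable. We write $\psi_\eps$ for the density of ${\cal N}(0,\eps^2)$, and we use two kernels with heavier tails,
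\[
\kappa_\eps(z)=\eps^{-1}(1+|z|/\eps)^{-3/2},\qquad \rho_\eps(z)=(\eps+|z|)^{-1}.
\]
Our first lemma compares them.

\begin{lemma}\label{lem:kernel}
Let $z,t\in\R$, $\lambda\ge1$ and $0<\eps'\le\eps\le1$.
\begin{enumerate}[(a)]
\item $\E\psi_\eps(z+tg)=\psi_{\sqrt{\eps^2+t^2}}(z)$, and $\lambda^{-1}\psi_\eps\le\psi_{\lambda\eps}\le C\min\{\sqrt\lambda\,\kappa_\eps,\ \rho_\eps\}$.
\item $\rho_\eps(z+t)\le(1+|t|/\eps)\rho_\eps(z)$, \ $\kappa_\eps(z+t)\le(1+|t|/\eps)^{3/2}\kappa_\eps(z)$, and
\[|\psi_\eps(z+t)-\psi_\eps(z)|\le C(|t|/\eps)\rho_\eps(z).\]
\item $\E\kappa_{\eps'}(z+\eps g)\le4\psi_\eps(z)+C\sqrt{\eps'/\eps}\,\rho_\eps(z)$.
\item If $\eps'^2+t^2\ge\eps^2$, then $\E\rho_{\eps'}(z+tg)\le1+C\log(4/\eps')\rho_\eps(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $e^{-z^2/2}\le C(1+|z|)^{-3/2}$ and the definitions, and the first two claims of (b) from the triangle inequality. The third is trivial when $|t|\ge(\eps+|z|)/2$. Otherwise it follows from $|\psi_\eps'|\le C\rho_\eps/\eps$.

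The left side of (c) is $\int\kappa_{\eps'}(v)\psi_\eps(z-v)\,dv$. On $|v|\le\eps$ use (b), together with $\int\kappa_{\eps'}=4$ and $\int_{-\eps}^{\eps}|v|\kappa_{\eps'}(v)\,dv\le4\sqrt{\eps\eps'}$. On $|v|>\eps$ use $\kappa_{\eps'}(v)\le2\sqrt{\eps'/\eps}\,\rho_\eps(v)$ and $\E\rho_\eps(z+\eps g)\le2\rho_\eps(z)$.

For (d), note that $\rho_{\eps'}(z)\le1+C\int_{\eps'}^4\psi_v(z)\,dv/v$. Indeed, for $|z|\le1$ it suffices to integrate over $v$ between $\eps'+|z|$ and $2(\eps'+|z|)$. Now replace $z$ by $z+tg$ and apply (a).
\end{proof}

All partitions below are partitions of a finite probability space. We write $|\cA|$ for the number of atoms of $\cA$ and $\cA\vee\cB$ for the common refinement. Let
\[
\Phi(t)=\sqrt{1+t^2}-1=\frac{t^2}{1+\sqrt{1+t^2}} .
\]
This function is convex and $1$-Lipschitz. The next lemma relates its growth along a martingale to the square function.

\begin{lemma}\label{lem:mart}
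Suppose $\E X^2\le1$ and each of the partitions $\cA_1,\cB_1,\cA_2,\dots,\cB_H$ refines its predecessor. Put $Y_l=\E(X|\cA_l)$, $\Delta_l=\E(X|\cB_l)-Y_l$, $S=(\sum_l\Delta_l^2)^{1/2}$, and $d=\sum_l\E\big(\Phi(Y_l+\Delta_l)-\Phi(Y_l)\big)$. Then
\[
\E S^2\le1,\qquad 0\le d\le1,\qquad \E S\le4d^{1/5},\qquad d\le3(\E S)^{2/5}.
\]
\end{lemma}
\begin{proof}
The first claim follows from orthogonality, and the second from Jensen's inequality. We have $d=\E\Gamma$, where
\[
\Gamma=\sum_l\big(\Phi(Y_l+\Delta_l)-\Phi(Y_l)-\Phi'(Y_l)\Delta_l\big).
\]
By Doob's inequality, the martingale of all $2H$ conditional expectations leaves $[-\lambda,\lambda]$ with probability at most $\lambda^{-2}$. If it stays there and $\lambda\ge1$, then $S^2\le6\lambda^3\Gamma$, because $\Phi''(t)=(1+t^2)^{-3/2}$. So $\E S\le(6\lambda^3d)^{1/2}+1/\lambda$, and we take $\lambda=d^{-1/5}$.

Next, add to $\Gamma$ the corresponding nonnegative terms for the steps from $\cB_l$ to $\cA_{l+1}$. The result is the total increment of $\Phi$ minus a martingale transform with multipliers bounded by $1$. Hence $\E\Gamma^2\le4$. Since also $\Gamma\le S^2/2$, we get $d\le a^2/2+2(\E S/a)^{1/2}$ for all $a>0$. Take $a=(\E S)^{1/5}$.
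\end{proof}

We now introduce the potential on which the lower bound rests. For a family $p=(p_i)$ indexed by a subset of $\{1,\dots,m\}$, write $[p]=\frac1m\sum_ip_i$. Operations on such families are coordinatewise. Suppose we are given random variables $X_i$ with $\E X_i^2\le1$, weights $\omega^0_i\ge1$, numbers $D,\beta>0$, and an integer $H\ge1$. Put
\[
e_i(\cA)=\E\,\Phi\big(\E(X_i|\cA)\big).
\]
This number lies between $0$ and $1$ and increases under refinement. A \emph{chain} is a family $\cF=(\cF_u)_{u\ge0}$ of partitions that become coarser as $u$ increases and satisfy $\log|\cF_u|\le De^{-u}$. For $p\ge0$ define
\begin{equation}\label{potential}
\omega^{\cF}_i=\omega_i^0+\beta\int_0^He_i(\cF_u)\,du,\qquad\Psi(p)=\max_{\cF}\,[p\,\omega^{\cF}].
\end{equation}
We may always replace $\cF_u$ by the finest member of the chain that obeys the size bound at $u$. So the maximum is over finitely many chains, and a maximizing chain can be chosen measurably in $p$. The last lemma shows that $\Psi$ is almost linear when $\beta$ is small.

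\begin{lemma}\label{lem:chain}
Let $\cF$ be a maximizing chain for $\nu>0$, and $\cG$ one for $p\ge0$. For $j=0,1,\dots$ put
\[
d^{(j)}_i=\int_0^H\big(e_i(\cF_u\vee\cG_{u+j})-e_i(\cF_u\vee\cG_{u+j+1})\big)\,du .
\]
Then $0\le d^{(j)}\le1$, $[\nu\,d^{(j)}]\le e^{-j}[\nu]$, and
\begin{equation}\label{linear}
\Psi(p)-[p\,\omega^{\cF}]\ \le\ \beta\sum_{j\ge0}[p\,d^{(j)}]\ \le\ 3\beta[\nu]+\beta\big[p\,(1+2\log_+(p/\nu))\big].
\end{equation}
\end{lemma}
\begin{proof}
Let $u_0$ be uniform on $[0,1)$. For $u=u_0+H-1,\dots,u_0+1,u_0$ set
\begin{equation}\label{interleave}
\cA_u=\cF_u\vee\cG_{u+j+1},\qquad\cB_u=\cF_u\vee\cG_{u+j}.
\end{equation}
In this order these partitions are as in Lemma \ref{lem:mart}, and $d^{(j)}_i$ is the mean over $u_0$ of the quantity $d$ for $X=X_i$. Thus $0\le d^{(j)}\le1$.

Let $a=\log(1+e^{-j})\le e^{-j}$. Then $(\cF_{u+a}\vee\cG_{u+j+a})_{u\ge0}$ is a chain. Shifting by $a$ changes each integral in \eqref{potential} by at most $a$, so the weights of this chain are at least $\omega^{\cF}+\beta(d^{(j)}-a)$. Since $\cF$ is maximizing, $[\nu\,d^{(j)}]\le a[\nu]$.

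The partition $\cG_u$ is trivial for large $u$, so telescoping gives $\omega^{\cG}\le\omega^{\cF}+\beta\sum_jd^{(j)}$. This is the first inequality in \eqref{linear}. For the second, sum the bounds $[p\,d^{(j)}]\le e^{j/2}[\nu\,d^{(j)}]+[p\,1_{p>e^{j/2}\nu}]$.
\end{proof}

\section{Main results}

We first prove the lower bound, and then give the design that matches it.

\subsection{A lower bound for arbitrary measurements}

\begin{theorem}\label{thm:lower}
For all $\gamma,\theta\in(0,1)$ there are $B,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $\log^B(1/\delta)\le s\le n$. If the measurements \eqref{model} admit a $(\delta,\theta)$-robust norm estimator, then
\[
m\ \ge\ \delta^{-1+\gamma}\,s\log(en/s).
\]
\end{theorem}

The plan is as follows. We construct a random sparse vector whose measurements cannot be predicted from any short description, and take one sample of it as the direction $\vct{h}$. The potential $\Psi$ will measure the density of hyperplanes near a point, with a large extra weight on those whose measurements \emph{can} be predicted from a short description. At scale $\delta$ so few hyperplanes are near that all their measurements can be listed. Hence a bounded potential at that scale means that few hyperplanes cross the direction $\vct{h}$. The main work is to keep the potential bounded as the scale shrinks. If it grew quickly, a random sparse perturbation would scatter the nearby hyperplanes and lower it, and this cannot happen at an approximate minimizer.

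\begin{proof}
Fix $\gamma$ and $Z\ge2$, and suppose $1\le m\le\delta^{-1+\gamma}s\log(en/s)$. For small $\delta$, and $s$ above a power of $\log(1/\delta)$, we will find $\vct{x}_1,\vct{x}_2\in\cS$ with
\begin{equation}\label{goal}
\|\vct{x}_2\|_2-\|\vct{x}_1\|_2\ge\delta R/2,\qquad d_H(\vct{y}(\vct{x}_1),\vct{y}(\vct{x}_2))\le C\delta m/Z^2 .
\end{equation}
Applying this with $5\delta$, $\gamma/2$ and $Z^2\ge5C/\theta$ proves the theorem, since $\Lambda(\vct{y}(\vct{x}_1))$ cannot be within $\delta R$ of both norms.

With $C_1$ a sufficiently large absolute constant, set
\[
A=Z^8,\qquad q=\lceil C_1A^2/\gamma\rceil,\qquad\alpha=e^{-4q},\qquad k_0=\lceil10^5/\alpha\rceil .
\]
These do not depend on $\delta$. Further, set $L=\log(1/\delta)$ and
\[
N=\lceil L^{6k_0+10}\rceil,\quad K=N^2,\quad M=\lceil8KL\rceil,\quad H=\lfloor\gamma L/4\rfloor,\quad\beta=A/H,\quad D=\delta^{1-\gamma/2}m .
\]
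We assume $s\ge16M$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\delta\to0$ with $Z,\gamma$ fixed, and are uniform in everything else. Constants denoted by $C$ remain absolute.

\medskip\noindent{\bf Step (I)} We assign a scale to each row. Let $\ell=\lfloor s/(2M)\rfloor\ge8$. Let $W$ be the set of vectors with exactly $\ell$ nonzero entries, each equal to $\pm\ell^{-1/2}$, and let $\vct{w}$ be uniform on $W$. Two members of $W$ at distance at most $1/4$ share at least $15\ell/16$ nonzero entries, including signs. So for fixed $\vct{w}'\in W$,
\begin{equation}\label{close}
\mathbb{P}(\|\vct{w}-\vct{w}'\|_2\le1/4)\le(16e)^{\ell/16}(\ell/2n)^{15\ell/16}\le(\ell/2n)^{\ell/2}.
\end{equation}

Draw $\vct{u}_1,\dots,\vct{u}_M$ independently from $W$ and put $\sigma_i^2=\frac1M\sum_j\scalprod{\vct{a}_i,\vct{u}_j}^2$. The function $\phi_i(\sigma)=\E\min\{\scalprod{\vct{a}_i,\vct{w}}^2/\sigma^2,K\}$, extended continuously to $\sigma=0$, decreases to zero. If $\phi_i(0)>2$, choose $\sigma_*$ with $\phi_i(\sigma_*)=2$. Then $\phi_i(\sigma_i)>2$ implies $\sigma_i<\sigma_*$, so the average of the variables $\min\{\scalprod{\vct{a}_i,\vct{u}_j}^2/\sigma_*^2,K\}$ is below half its mean. By Chernoff's bound this has probability at most $e^{-M/(4K)}\le\delta^2$. We may therefore fix the $\vct{u}_j$ so that $\phi_i(\sigma_i)\le2$ for all but $\delta^2m$ rows. We discard those $\delta^2m$ rows until the last step.

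Let $T_i(\vct{w})=\scalprod{\vct{a}_i,\vct{w}}/\sigma_i$ if $|\scalprod{\vct{a}_i,\vct{w}}|<\sqrt K\sigma_i$, and $T_i(\vct{w})=0$ otherwise. Say that $\vct{w}$ has a \emph{spike} in row $i$ if $\scalprod{\vct{a}_i,\vct{w}}\ne\sigma_iT_i(\vct{w})$. Then
\begin{equation}\label{spike}
\E T_i^2\le2,\qquad\mathbb{P}(\text{spike in row }i)\le2/K .
\end{equation}

\medskip\noindent{\bf Step (II)} We construct the variables $X_i$ and the direction $\vct{h}$. Start with the trivial partition $\cP$ of $W$. As long as it is possible, split every atom into at most $e^D$ parts so as to increase $[\E(\E(T|\cP))^2]$ by more than $1/A$. By \eqref{spike} this stops after at most $2A$ rounds. The assumption on $m$ then gives, for small $\delta$,
\[
\log|\cP|\le2AD\le2A\delta^{\gamma/2}s\log(en/s)\le\tfrac{\ell}{4}\log(2n/\ell).
\]
Let $\Omega$ be the probability space of pairs $(\vct{w},\vct{w}')$, where $\vct{w}$ is uniform on $W$ and $\vct{w}'$ is uniform on the atom of $\vct{w}$. Then $\vct{w}'$ is also uniform on $W$. Summing \eqref{close} over the atoms shows that $\|\vct{w}-\vct{w}'\|_2\le1/4$ has probability at most $|\cP|(\ell/2n)^{\ell/2}\le1/4$.

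Put $U_i=(T_i(\vct{w})-T_i(\vct{w}'))/\sqrt8$, so that $\E U_i^2\le1$. For every partition $\cA$ of $\Omega$ with $|\cA|\le e^D$,
\begin{equation}\label{unpredictable}
[\E(\E(U|\cA))^2]\le1/A .
\end{equation}
To see this, replace $T$ by $\tilde T=T-\E(T|\cP)$, which does not change $U$. Conditioning also on $\vct{w}'$ can only increase $[\E(\E(\tilde T(\vct{w})|\cA))^2]$. For fixed $\vct{w}'$, the partition $\cA$ splits the atom of $\vct{w}'$ into at most $e^D$ parts. Taking the worst $\vct{w}'$ in each atom, we see from the stopping rule that this quantity is at most $1/A$. The same holds for $\tilde T(\vct{w}')$, and \eqref{unpredictable} follows.

For a pair $(\vct{w}_*,\vct{w}_*')\in\Omega$, let $U_i^*$ be the value of $U_i$. Call row $i$ \emph{exceptional} if either vector has a spike there, or $|U_i^*|>Z$, or $\Phi(U_i^*)>Z^2\E\Phi(U_i)$. For a random pair this has probability at most $4/K+2/Z^2\le3/Z^2$. So we can fix a pair with at most $6m/Z^2$ exceptional rows for which $\vct{h}=\vct{w}_*-\vct{w}_*'$ has norm greater than $1/4$. The shifts have played no role so far. Rescaling them and $\cS$ by the same factor, we may assume $R=\frac32\|\vct{h}\|_2$.

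Put $J_i^2=\scalprod{\vct{a}_i,\vct{h}}^2+8\sigma_i^2$. Rows with $J_i=0$ are orthogonal to $\vct{h}$, and we drop them. For the others define
\[
X_i=\frac{\sqrt8\,\sigma_i}{J_i}\,U_i,\qquad\chi_i=\frac{|\scalprod{\vct{a}_i,\vct{h}}|}{J_i},\qquad z_i(\vct{x})=\frac{\scalprod{\vct{a}_i,\vct{x}}+b_i}{J_i}.
\]
Let $\omega^0_i=Z^2$ for exceptional rows and $\omega_i^0=1$ otherwise. These data define $\Psi$ through \eqref{potential}. Since $|X_i|\le|U_i|$, with a ratio that is constant on $\Omega$, and $\Phi(t)\le t^2$, the bound \eqref{unpredictable} shows that every chain satisfies
\begin{equation}\label{weights}
1\le\omega^{\cF}\le2A,\qquad[\omega^{\cF}]\le8 .
\end{equation}
For a row that is not exceptional, $X_i=U_i/\sqrt{1+U_i^{*2}}$ and $\chi_i^2=U_i^{*2}/(1+U_i^{*2})\le2\Phi(U_i^*)$. As $\Phi(at)\ge a^2\Phi(t)$ for $0\le a\le1$, we get $\chi_i^2\le4Z^4\E\Phi(X_i)$. Hence, for all rows,
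\begin{equation}\label{chi}
Z^2\chi_i\le\omega_i^0+A\,\E\Phi(X_i).
\end{equation}
Finally, let $\vct{\xi}=g_0\vct{h}+\sqrt{8/M}\sum_jg_j\vct{u}_j$, with independent coefficients. Then $\E\|\vct{\xi}\|_2^2\le12$, and each $\scalprod{\vct{a}_i,\vct{\xi}}/J_i$ is standard normal. We write $\psi_\eps(\vct{x})$ for the family $(\psi_\eps(z_i(\vct{x})))_i$, and likewise for the other kernels.

\medskip\noindent{\bf Step (III)} We choose an approximate minimizer. First we show that the scale can be reduced by a factor $e^{\sqrt L}$ at almost no cost. Let $\eps_0\le1$ and $\eps_*=\eps_0e^{-\sqrt L}\ge\delta$. If $[\rho_{\eps_0}(\vct{x}_0)]\le L^{O(1)}$ and $\Psi(\psi_{\eps_0}(\vct{x}_0))=O(1)$, then
\begin{equation}\label{burn}
\E\,\Psi(\psi_{\eps_*}(\vct{x}_0+\eps_0\vct{\xi}))\le\Psi(\psi_{\eps_0}(\vct{x}_0))+o(1).
\end{equation}
Indeed, apply \eqref{linear} to $p=\psi_{\eps_*}(\vct{x}_0+\eps_0\vct{\xi})$ and $\nu=e^{-\sqrt L}\rho_{\eps_0}(\vct{x}_0)$, for which $[\nu]=o(1)$. Lemma \ref{lem:kernel}(a,b) gives $\E p\le\psi_{\eps_0}(\vct{x}_0)+C\nu$, and $p_i\le Ce^{2\sqrt L}(1+|G_i|)\nu_i$ with $G_i=\scalprod{\vct{a}_i,\vct{\xi}}/J_i$. So $\log_+(p_i/\nu_i)\le3\sqrt L$ when $|G_i|\le L$. The event $|G_i|>L$ contributes $o(1)$, because $p_i\le e^L$. Since $\beta\sqrt L\to0$, we obtain \eqref{burn}.

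A \emph{state of order $k$} is a pair $(\vct{x},\eps)$ with $\delta\le\eps\le e^{-\sqrt L}$ such that
\begin{enumerate}[(i)]
\item $\vct{x}$ is a linear combination of $\vct{h},\vct{u}_1,\dots,\vct{u}_M$ and at most $4kNL$ further members of $W$;
\item $\|\vct{x}-\vct{h}\|_2\le1/50+k/L$;
\item $[\rho_\eps(\vct{x})]\le L^{3k+3}$.
\end{enumerate}
Let $f_k$ be the infimum, over states of order $k$, of
\[
V(\vct{x},\eps)=\Psi(\psi_\eps(\vct{x}))-\frac{\log(1/\eps)}{L}.
\]
The numbers $f_k$ are nonincreasing and at least $-1$. To bound $f_0$, use \eqref{burn} with $\vct{x}_0=\vct{h}$ and $\eps_0=10^{-3}$. Its right side is at most $8001$ by \eqref{weights}. For $(\vct{h}+\eps_0\vct{\xi},\eps_*)$ and $k=0$, condition (ii) fails with probability at most $0.03$, and (iii) with probability $o(1)$ by Lemma \ref{lem:kernel}(d). Markov's inequality gives $f_0\le2\cdot10^4$. Consequently there are $k\le k_0$ and a state $(\vct{x}_0,\eps_0)$ of order $k$ with
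\begin{equation}\label{minimal}
f_{k+1}\ge f_k-\alpha,\qquad V(\vct{x}_0,\eps_0)\le f_k+\alpha .
\end{equation}

\medskip\noindent{\bf Step (IV)} We descend through the scales. The aim of this step and the next is to find a state $(\bar{\vct{x}},\bar\eps)$ of order $k+1$ with
\begin{equation}\label{fine}
\bar\eps\le\delta e^{\sqrt L},\qquad\Psi(\psi_{\bar\eps}(\bar{\vct{x}}))\le C .
\end{equation}
If $\eps_0\le\delta e^{\sqrt L}$, then $(\vct{x}_0,\eps_0)$ will do. Otherwise let $\eps_*=\eps_0e^{-\sqrt L}$, $\vct{x}=\vct{x}_0+\eps_0\vct{\xi}$, and $F(\eps)=\E\Psi(\psi_\eps(\vct{x}))$. Lemma \ref{lem:kernel}(c,d) gives
\begin{equation}\label{mass}
\E[\kappa_\eps(\vct{x})]\le C,\qquad\E[\rho_\eps(\vct{x})]\le CL^{3k+4}\qquad(\delta\le\eps\le\eps_*).
\end{equation}
We prove by induction that
\begin{equation}\label{induction}
F(\eps)\le f_k+2\alpha+\frac{\log(1/\eps)}{L}
\end{equation}
for $\eps=\eps_*,\ \eps_*e^{-q},\ \eps_*e^{-2q},\dots$, as long as $\eps\ge\delta$. At the last of these scales, $(\vct{x},\eps)$ is a state of order $k+1$ with probability $1-o(1)$, so \eqref{fine} will follow from Markov's inequality.

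The first case of \eqref{induction} follows from \eqref{burn} and \eqref{minimal}. Assume it holds at $\eps$, and let $\eps_-=\eps e^{-q}\ge\delta$. Given $\eps'\in[\eps_-,\eps]$, put $\tau^2=\eps^2-\eps'^2$ and realize $\vct{x}$ as
\[
\vct{x}=\vct{x}^-+\tau\vct{\xi}_2,\qquad\vct{x}^-=\vct{x}_0+\sqrt{\eps_0^2-\tau^2}\,\vct{\xi}_1,
\]
with independent copies $\vct{\xi}_1,\vct{\xi}_2$ of $\vct{\xi}$. Comparing Gaussian densities on $\R^{M+1}$, we see that the law of $\vct{x}^-$ is at most $(1-\tau^2/\eps_0^2)^{-(M+1)/2}=1+o(1/L)$ times the law of $\vct{x}$.

Apply Lemma \ref{lem:chain} with $\nu=\kappa_\eps(\vct{x}^-)$ and $p=\psi_{\eps'}(\vct{x})$, and note that $\E[\nu]\le C$. The weights $\omega=\omega^{\cF}$ depend only on $\vct{x}^-$, and $\E(p\,|\,\vct{x}^-)=\psi_\eps(\vct{x}^-)$. Therefore $\E[p\,\omega]\le\E\Psi(\psi_\eps(\vct{x}^-))$, and
\begin{equation}\label{increment}
F(\eps')\le F(\eps)+o(1/L)+\beta\sum_{j\ge0}\E[\psi_{\eps'}(\vct{x})\,d^{(j)}].
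\end{equation}
By Lemma \ref{lem:kernel}(a,b), for every real $\zeta$,
\begin{equation}\label{dominate}
\psi_{\eps'}(z_i(\vct{x}^-)+\zeta)\le Ce^q(1+|\zeta|/\eps)^{3/2}\nu_i .
\end{equation}
Since $d^{(j)}\le1$ and $[\nu\,d^{(j)}]\le e^{-j}[\nu]$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{crude}
\E[\psi_{\eps'}(\vct{x})\,d^{(j)}]\le Ce^{q-j/2}.
\end{equation}
In particular,
\begin{equation}\label{between}
F(\eps')\le F(\eps)+o(1)\qquad\text{for all }\eps'\in[\eps_-,\eps].
\end{equation}

From now on $\vct{x}^-,\nu,\cF,\cG,\omega$ and $d^{(j)}$ are those belonging to $\eps'=\eps_-$. In Step (V) we prove
\begin{equation}\label{key}
\E[\psi_{\eps_-}(\vct{x})\,d^{(j)}]\le CAe^{-2j/25}\qquad(0\le j\le5q).
\end{equation}
Together with \eqref{crude} for $j>5q$, this bounds the sum in \eqref{increment} by $CA$, independently of $q$. Thus
\[
F(\eps_-)\le F(\eps)+\frac{CA^2}{\gamma L}\le F(\eps)+\frac qL
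\]
by the choice of $C_1$, which completes the induction.

\medskip\noindent{\bf Step (V)} We prove \eqref{key} by testing \eqref{minimal} against a sparse perturbation. Fix $j$. Given $\vct{x}^-$ and $\vct{x}$, draw $u_0$ and form the $H$ pairs of partitions \eqref{interleave}. Independently draw a point $\varpi$ from $\Omega$, and evaluate at $\varpi$ the quantities
\[
\Delta_{u,i}=\E(X_i|\cB_u)-\E(X_i|\cA_u),\qquad S_i=\Big(\sum_u\Delta_{u,i}^2\Big)^{1/2}.
\]
Let $\bar S_i$ be the mean of $S_i$ over $u_0$ and $\varpi$. By Lemma \ref{lem:mart} and concavity, the corresponding mean of $S_i^2$ is at most $1$, and
\begin{equation}\label{compare}
\bar S\le4(d^{(j)})^{1/5},\qquad d^{(j)}\le3\bar S^{2/5}.
\end{equation}

For each $u$, draw $N$ independent pairs $(\vct{w},\vct{w}')$ from $\Omega$ conditioned on the atom of $\cB_u$ containing $\varpi$, and $N$ more conditioned on the atom of $\cA_u$ containing $\varpi$. Let $\vct{v}_u$ be the average of $\vct{w}-\vct{w}'$ over the first sample minus its average over the second. Then $\|\vct{v}_u\|_2\le4$. For $\eta\in[\eps_-,\eps]$ and $t\in[\sqrt\alpha,1/\sqrt\alpha]$, take new independent normal variables $g_u$ and put
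\[
\vct{x}'=\vct{x}+t\eta\sum_ug_u\vct{v}_u,\qquad p_i=\psi_\eta\Big(z_i(\vct{x})+t\eta\sum_ug_u\Delta_{u,i}\Big).
\]

The pair $(\vct{x}',\eta)$ is a state of order $k+1$ with probability $1-o(1)$. Condition (i) holds by construction, and (ii) follows from $\eta\le\eps_0\le e^{-\sqrt L}$. For (iii), condition on everything but the $g_u$. Each $z_i(\vct{x}')-z_i(\vct{x})$ is then a centered Gaussian, so Lemma \ref{lem:kernel}(d) and \eqref{mass} give $\E[\rho_\eta(\vct{x}')]\le CL^{3k+5}$. As $\Psi\ge0$, the first inequality of \eqref{minimal} implies
\begin{equation}\label{lower}
\E\Psi(\psi_\eta(\vct{x}'))\ge f_k-\alpha+\frac{\log(1/\eps)}{L}-o(1).
\end{equation}

Next we replace $\psi_\eta(\vct{x}')$ by $p$. Condition on $\vct{x}^-,\vct{x},u_0$. Each sampled pair then has the law of $\Omega$. By \eqref{spike}, some sampled vector has a spike in row $i$ with probability at most $8NL/K$. On that event, averaging over the $g_u$ and using Lemma \ref{lem:kernel}(a) bounds the mean of $\psi_\eta(z_i(\vct{x}'))$ by $C\rho_\eta(z_i(\vct{x}))$. Off that event, $\scalprod{\vct{a}_i,\vct{v}_u}/J_i$ equals the difference $\tilde\Delta_{u,i}$ of the two sample means of $X_i$, and $\E(\tilde\Delta_{u,i}-\Delta_{u,i})^2\le2/N$. There Lemma \ref{lem:kernel}(b) gives
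\[
|\psi_\eta(z_i(\vct{x}'))-p_i|\le Ct\,\Big|\sum_ug_u(\tilde\Delta_{u,i}-\Delta_{u,i})\Big|\,\Big(1+t\Big|\sum_ug_u\Delta_{u,i}\Big|\Big)\rho_\eta(z_i(\vct{x})).
\]
By the Cauchy--Schwarz inequality, \eqref{mass}, and the choice of $N$ and $K$,
\[
\E[(\psi_\eta(\vct{x}')-p)_+]=O\big((NL/K+\sqrt{L/N})\,L^{3k+4}\big)=o(1).
\]
All weights are at most $2A$, so \eqref{lower} also holds with $\E\Psi(p)$ on the left.

By \eqref{dominate}, $\E[\nu\,(p/\nu)^{4/3}]=O(1)$, because the displacement $\zeta$ has conditional second moment at most $(1+t^2)\eps^2$. Hence \eqref{linear}, applied to this $p$ and the same $\nu$, gives $\E\Psi(p)\le\E[p\,\omega]+o(1)$. The mean of $p_i$ over the $g_u$ is $\psi_{\eta\sqrt{1+t^2S_i^2}}(z_i(\vct{x}))$. Also $\E[\omega\,\psi_\eta(\vct{x})]\le F(\eta)$. Combining these facts with \eqref{induction}, \eqref{between} and \eqref{lower}, we find
\[
E(\eta,t):=\E\Big[\omega\,\big(\psi_\eta(\vct{x})-\psi_{\eta\sqrt{1+t^2S^2}}(\vct{x})\big)\Big]\le4\alpha\qquad(\sqrt\alpha\le t\le1/\sqrt\alpha).
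\]
For all $t>0$, the inequality $\psi_{\lambda\eta}\ge\psi_\eta/\lambda$ gives $E(\eta,t)\le\min\{1,t^2\}F(\eta)\le C\min\{1,t^2\}$. Therefore
\begin{equation}\label{integrated}
\int_{\eps_-}^{\eps}\int_0^\infty E(\eta,t)\,\frac{dt}{t^2}\,\frac{d\eta}{\eta}\le Cq\sqrt\alpha\le Ce^{-q}.
\end{equation}

This double integral telescopes. Substituting $t/S_i$ for $t$ extracts a factor $S_i$, and for $\mu\ge1$ we have $\int_{\eps_-}^{\eps}(\psi_\eta-\psi_{\mu\eta})\frac{d\eta}{\eta}=\int_1^\mu(\psi_{\lambda\eps_-}-\psi_{\lambda\eps})\frac{d\lambda}{\lambda}$. So the left side of \eqref{integrated} equals
\[
\E\big[\omega\,\bar S\,(\Xi_{\eps_-}(\vct{x})-\Xi_\eps(\vct{x}))\big],\qquad\text{where}\quad\Xi_\eta=\int_1^\infty\frac{\psi_{\lambda\eta}\,d\lambda}{\lambda\sqrt{\lambda^2-1}} .
\]
Lemma \ref{lem:kernel}(a) gives $\psi_\eta\le\Xi_\eta\le C\kappa_\eta$. Since $1\le\omega\le2A$, we conclude that
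\[
\E[\bar S\,\psi_{\eps_-}(\vct{x})]\le CA\,\E[\bar S\,\kappa_\eps(\vct{x})]+Ce^{-q}.
\]
Now $\kappa_\eps(\vct{x})\le(1+|G|)^{3/2}\nu$, where $G_i=\scalprod{\vct{a}_i,\vct{\xi}_2}/J_i$. By \eqref{compare} and H\"older's inequality,
\[
\E[\bar S\,\kappa_\eps(\vct{x})]\le4\big(\E[\nu\,d^{(j)}]\big)^{1/5}\big(\E[\nu\,(1+|G|)^{15/8}]\big)^{4/5}\le Ce^{-j/5}.
\]
Thus $\E[\bar S\,\psi_{\eps_-}(\vct{x})]\le CAe^{-j/5}$ for $j\le5q$. By \eqref{mass}, $\E[\psi_{\eps_-}(\vct{x})]\le C$. The second half of \eqref{compare} and H\"older's inequality now give \eqref{key}.

\medskip\noindent{\bf Step (VI)} We extract the two signals from the state \eqref{fine}. Let $I=\{i:|z_i(\bar{\vct{x}})|\le L\bar\eps\}$. By (iii),
\[
|I|\le(L+1)\bar\eps\,L^{3k+6}m=\delta^{1-o(1)}m .
\]
Let $\cA$ be the partition of $\Omega$ by the values $\lfloor AX_i\rfloor$, $i\in I$. Since $|X_i|\le\sqrt K$,
\[
\log|\cA|\le|I|\log(2A\sqrt K+2)\le\delta^{1-\gamma/4}m\le De^{-H}.
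\]
So we obtain a chain $\cF'$ by using $\cA$ for $u\le H$ and the trivial partition afterwards. For $i\in I$ we have $e_i(\cA)\ge\E\Phi(X_i)-1/A$, and \eqref{chi} gives $Z^2\chi_i\le\omega_i^{\cF'}+1\le2\omega_i^{\cF'}$. For $i\notin I$ we have $\psi_{\bar\eps}(z_i(\bar{\vct{x}}))\le e^{L-L^2/2}$. Hence
\[
[\chi\,\psi_{\bar\eps}(\bar{\vct{x}})]\le2Z^{-2}\,\Psi(\psi_{\bar\eps}(\bar{\vct{x}}))+o(1)\le C/Z^2 .
\]

Let $\vct{x}_1=\bar{\vct{x}}+\frac12\bar\eps\,\vct{\xi}$ and $\vct{x}_2=\vct{x}_1+\delta\vct{h}$. Bit $i$ can differ only if $|z_i(\vct{x}_1)|\le\delta\chi_i$. This has probability at most $C\delta\chi_i\psi_{\bar\eps}(z_i(\bar{\vct{x}}))$, because $\psi_{\bar\eps/2}(z+v)\le2e^2\psi_{\bar\eps}(z)$ for $|v|\le\bar\eps$. So there is an outcome with $\|\vct{x}_1-\vct{h}\|_2\le1/40\le\|\vct{h}\|_2/10$ in which at most $C\delta m/Z^2+\delta^2m$ bits differ. The second term accounts for the rows discarded in Step (I).

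Both vectors are combinations of at most $2+M+4(k_0+1)NL\le2M$ members of $W$, so they are $s$-sparse. Their norms lie between $0.9\|\vct{h}\|_2$ and $1.2\|\vct{h}\|_2$, so they belong to $\cS$. Finally,
\[
\|\vct{x}_2\|_2-\|\vct{x}_1\|_2\ge\delta\,\frac{\scalprod{\vct{x}_1,\vct{h}}}{\|\vct{x}_1\|_2}\ge\frac{9}{11}\,\delta\|\vct{h}\|_2\ge\frac{\delta R}{2}.
\]
This proves \eqref{goal}.
\end{proof}

\begin{remark}[Scope]
The theorem applies to every realization of a random design. It also applies to robust recovery of $\vct{x}$ itself, since the norm of a reconstruction is a norm estimator.
\end{remark}

\begin{remark}[The condition on $s$]
Some lower bound on $s$ is needed. For $s=1$, the row $(1,\dots,1)$ with $O(1/\delta)$ equally spaced shifts gives a robust norm estimator in every dimension $n$.
\end{remark}

\subsection{A matching design with a constant shift}

We use two standard facts about $d\ge Cs\log(en/s)$ independent standard Gaussian vectors $\vct{g}_j$. With probability close to one, all $2s$-sparse vectors $\vct{v}$ satisfy
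\begin{equation}\label{rip}
\frac1d\sum_{j=1}^d|\scalprod{\vct{g}_j,\vct{v}}|\ge\frac12\|\vct{v}\|_2,\qquad\frac1d\sum_{j=1}^d\scalprod{\vct{g}_j,\vct{v}}^2\le2\|\vct{v}\|_2^2 ;
\end{equation}
see \cite[Lemma 2.1]{PV} and \cite[Theorem 9.2]{FR}. The design quantizes each of these linear forms on a uniform grid.

\begin{theorem}\label{thm:upper}
Let $\theta_0=1/30000$, $0<\delta\le1$ and $1\le s\le n$. There are $m\le C\delta^{-1}s\log(en/s)$ measurements \eqref{model}, all with the same shift, from which every $\vct{x}\in\cS$ can be recovered to within $\delta R$ in the Euclidean norm after any $\theta_0\delta m$ bits have been flipped.
\end{theorem}
\begin{proof}
Fix $d\le Cs\log(en/s)$ vectors satisfying \eqref{rip}. Compare each $\scalprod{\vct{g}_j,\vct{x}}$ with every odd multiple of $\delta R/16$ in $[-13R,13R]$. This takes $m\le210d/\delta$ measurements. No threshold is zero, so rescaling the rows makes all shifts equal.

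Let $\vct{x},\vct{x}'\in\cS$ with $\|\vct{x}-\vct{x}'\|_2>\delta R$. By \eqref{rip} and the Cauchy--Schwarz inequality, at least $d/32$ indices satisfy $|\scalprod{\vct{g}_j,\vct{x}-\vct{x}'}|>\delta R/4$. At most $d/72$ satisfy $|\scalprod{\vct{g}_j,\vct{x}}|>12R$. For at least $d/64$ indices, therefore, a threshold lies strictly between $\scalprod{\vct{g}_j,\vct{x}}$ and $\scalprod{\vct{g}_j,\vct{x}'}$. Thus $d_H(\vct{y}(\vct{x}),\vct{y}(\vct{x}'))\ge d/64>2\theta_0\delta m$. Any member of $\cS$ whose bits are closest to the observed ones is then within $\delta R$ of the signal.
\end{proof}

Combining the two theorems determines the number of measurements.

\begin{cor}
Fix $0<\theta\le\theta_0$ and $0<\gamma<1$, and let $\delta,s,n$ be as in Theorem \ref{thm:lower}. The least number $m^*$ of measurements admitting a $(\delta,\theta)$-robust norm estimator satisfies
\[
\delta^{-1+\gamma}s\log(en/s)\ \le\ m^*\ \le\ C\delta^{-1}s\log(en/s).
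\]
The same bounds hold for robust recovery of the whole vector.
\end{cor}

\section{Conclusions}
Uniform norm estimation from one-bit measurements, with a proportion of bit errors comparable to the accuracy $\delta$, takes $\delta^{-1+o(1)}s\log(en/s)$ measurements. No choice of matrix or shifts separates the cost of the dimension from the cost of the accuracy, and asking only for the norm saves at most a factor $\delta^{o(1)}$. We have not determined whether that factor can be removed from the lower bound, or whether the same bound holds when no bits are flipped.

\end{document}
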